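# Short proofs of the error bounds for deterministic sketches of simulation data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunton and Doostan introduced pass-efficient algorithms which compress a fine grid data matrix using a coarse grid sketch, and gave four error bounds for them. The two substantial bounds concern the single-pass interpolative decomposition and coarse grid power iteration. Their proofs use a lemma from bi-fidelity modeling, a perturbation expansion of matrix powers, and the power scheme inequality of randomized linear algebra. In this work, each of the two is proved in a few lines without these tools. The first follows from one congruence of an inequality between Gram matrices. The second follows because the iteration, in the form analyzed, returns exactly the range of the sketch. Both arguments give sharper estimates than the original ones. The two remaining bounds are also proved.

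*Keywords:* matrix sketch; low-rank approximation; interpolative decomposition; power iteration; Gram matrix

## 1. Introduction

Snapshots from the numerical solution of a partial differential equation can be stacked as the rows of a matrix $A_f\in\mathbb R^{m\times n}$. This matrix is often close to one of low rank, yet too large to store or to read twice. Sketching methods therefore build a low-rank approximation from a narrow matrix $A_c=A_fD$, accumulated as the snapshots arrive.

Randomized sketches for the singular value decomposition (SVD) are surveyed by Halko et al. [2], and a single-pass SVD is given by Yu et al. [3]. The interpolative decomposition (ID) of [4] was adapted to streaming flow data in [5]. Building on these methods, Dunton and Doostan [1] let $D$ restrict each snapshot to a coarse grid. They obtain three SVD algorithms (PROTO-TPC, TPC-SVD and SPC-SVD), a single-pass ID (SPC-ID), and a single-pass power iteration (C-PWR).

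Four theorems make up the main results of [1]. Theorems 3.1 and 3.2, on the SVD, are elementary. Theorem 4.1, on SPC-ID, splits the error in two and takes an estimate for each part from Hampton et al. [6, Lemma 4]. Theorem 5.1, on C-PWR, compares the coarse and fine iterations through a binomial expansion, and then applies the power scheme inequality behind [2, Theorem 9.2].

The use of Gram matrices to control low-rank approximation errors appears in Drineas, Kannan and Mahoney [7]. Drineas and Ipsen [8, Theorem 3] show that
$$\|(I-YY^+)A\|_2^2\le\|AA^T-YY^T\|_2$$
for $Y$ of full column rank. The one-sided comparison used below is stated in [6]. More recently, Chang and Yang [9] and Chenakkod and Dereziński [10] have analyzed sketched power iterations started from a narrow random block. The latter conjugate a Gram matrix inequality by an orthogonal projector and then apply Jensen's inequality.

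### 1.1. Contribution of this work

All four theorems of [1] are proved here from the SVD and the min–max principle. The simplifications concern Theorems 4.1 and 5.1, and come from two observations.

1. The whole SPC-ID error has the form $XA_f$, where $X$ acts explicitly on the left singular vectors of $A_c$. Conjugating the Gram matrix inequality by $X$ gives the bound in one step.
2. The matrix $(A_cA_c^T)^qA_f$ has the same range as $A_c$ for every $q\ge1$. No power of a matrix therefore has to be estimated.

To the author's knowledge, neither observation has been used for these theorems before. The other ingredients are known, and are derived again below. Inequality (2) is from [6], and its use with an orthogonal projector is the argument of [7, 8, 10]. Lemma 6.1 is the truncation estimate [2, Theorem 9.3] with the Pythagorean theorem in place of the triangle inequality, as in [11]. The SVD bounds are included for completeness, and their proofs essentially follow [1].

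The theorems keep their numbers from [1]. Section 2 fixes notation. Sections 3, 4 and 5 state the bounds for the SVD, the ID and power iteration, and compare them with the original statements. Section 6 contains the proofs and Section 7 concludes.

## 2. Deterministic sketches

Let $A_c=A_fD\neq0$, where $D\in\mathbb R^{n\times n_c}$ is arbitrary. This covers every sketch in [1], including column sub-sampling. Arithmetic is exact, and $\|\cdot\|$ is the Euclidean or spectral norm. The pseudoinverse of $B$ is $B^+$, and $[B]_k$ is its SVD truncated to rank at most $k$. The relation $F\preceq G$ means that $G-F$ is positive semidefinite. It implies $XFX^T\preceq XGX^T$ for every $X$.

The singular values of $A_f$ and $A_c$, in decreasing order and padded with zeros, are $\sigma_{f,j}$ and $\sigma_{c,j}$. Let $u_1,\dots,u_m$ be an orthonormal basis of left singular vectors of $A_c$. For $j\le\operatorname{rank}A_c$, the corresponding right singular vectors satisfy
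$$A_cv_j=\sigma_{c,j}u_j,\qquad A_c^+u_j=v_j/\sigma_{c,j}.\tag{1}$$
Write $\Pi_r=\sum_{j\le r}u_ju_j^T$.

**Definition 2.1** ([1, 6]). For $\tau\ge0$, set
$$\epsilon(\tau)=\lambda_{\max}(A_fA_f^T-\tau A_cA_c^T),\qquad \rho(\tau)=\|A_fA_f^T-\tau A_cA_c^T\|.$$

Clearly $\epsilon(\tau)\le\rho(\tau)$. By the definition of the largest eigenvalue,
$$A_fA_f^T\preceq\tau A_cA_c^T+\epsilon(\tau)I=\sum_{j=1}^m\big(\epsilon(\tau)+\tau\sigma_{c,j}^2\big)u_ju_j^T.\tag{2}$$

## 3. Singular value decomposition algorithms

Write $A_f=A_cM+E_I$, where $M\in\mathbb R^{n_c\times n}$ is any map from the coarse to the fine grid and $E_I$ is its error. For target rank $k$, PROTO-TPC returns $\hat A_f=\Pi_{k'}A_f$ with $k'=\min(k,\operatorname{rank}A_c)$.

**Theorem 3.1.** *The output of PROTO-TPC satisfies*
$$\|A_f-\hat A_f\|\le\|M\|\,\sigma_{c,k+1}+\|E_I\|.$$

*Proof.* Given in Section 6.1.

TPC-SVD and SPC-SVD both return
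$$\hat A_f=Q\,[Q^TA_f]_k,\tag{3}$$
where $Q$ is the orthonormal factor in a QR decomposition of $A_c$. If their optional random projection is used, it is regarded as part of $D$.

**Theorem 3.2.** *The output of TPC-SVD or SPC-SVD satisfies*
$$\|A_f-\hat A_f\|\le\big(\sigma_{f,k+1}^2+\|E_I\|^2\big)^{1/2}\le\sigma_{f,k+1}+\|E_I\|.$$

*Proof.* Given in Section 6.2.

## 4. The single-pass interpolative decomposition algorithm

SPC-ID computes a rank-$k$ row ID $\hat A_c=P_cA_c(\mathcal I_c,:)$ of the sketch, with $k$ row indices $\mathcal I_c$ and coefficients $P_c\in\mathbb R^{m\times k}$. Given a lifting rank $r$ with $k\le r\le\operatorname{rank}A_c$, it returns
$$\hat A_f=\hat A_cT_r,\qquad T_r=A_c^+\Pi_rA_f.\tag{4}$$
The next theorem uses no property of the ID.

**Theorem 4.1.** *Let $\hat A_c\in\mathbb R^{m\times n_c}$ be arbitrary, let $1\le r\le\operatorname{rank}A_c$, and define $\hat A_f$ by (4). For every $\tau>0$ with $\epsilon(\tau)\ge0$,*
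$$\|A_f-\hat A_f\|^2\le\big(\epsilon(\tau)+\tau\sigma_{c,r+1}^2\big)+\|A_c-\hat A_c\|^2\big(\tau+\epsilon(\tau)\sigma_{c,r}^{-2}\big).\tag{5}$$
*In particular,*
$$\|A_f-\hat A_f\|\le\big(\epsilon(\tau)+\tau\sigma_{c,r+1}^2\big)^{1/2}+\|A_c-\hat A_c\|\big(\tau+\epsilon(\tau)\sigma_{c,r}^{-2}\big)^{1/2}.\tag{6}$$

*Proof.* Given in Section 6.3.

Minimizing (6) over $\tau$ and $r$ gives Theorem 4.1 of [1]. Inequality (5) is stronger, since it adds the same two terms in quadrature. The statement in [1] leaves two conventions implicit, and the following remarks show that neither can be dropped.

**Remark 4.1** (The sign of $\epsilon$). The condition $\epsilon(\tau)\ge0$ holds for all $\tau$ when $\operatorname{rank}A_c<m$, as is seen by testing (2) on $u_m$. If $\epsilon(\tau)<0$, the same proof gives (5) with $\sigma_{c,r}^{-2}$ replaced by $\sigma_{c,1}^{-2}$, and with the first term omitted when $r=m$.

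Without this change the bound can fail. Take
$$e=(1,1,1)^T,\qquad A_c=[\,I_3\ \ e\,],\qquad A_f=[\,A_c\ \ te\,],\qquad\tau=1+t^2,\qquad t>0.$$
Then $\epsilon(\tau)=-t^2$, and $A_c$ has singular values $2,1,1$. The rank-one ID on the first row has $P_c=(1,\frac12,\frac12)^T$ and $\|A_c-\hat A_c\|=\sqrt2$. For $r=2$, the right side of (6) is therefore $1+\sqrt2$. However, $\Pi_re=e$ for every $r$, so the last column of $\hat A_f$ is $tP_c$. The error is thus at least $t/\sqrt2$, which is unbounded in $t$.

**Remark 4.2** (The minimum over $r$). The output (4) depends on $r$, so the minimum over $r$ refers to SPC-ID run with the minimizing rank. This is also the meaning it has in the proof in [1].

The bound for one rank need not hold for the output of another. Take $A_f=A_c=I_2+\eta ee^T$ with $e=(1,1)^T$, use the rank-one ID on the first row, and let $\eta\downarrow0$. The right side of (6) at $(\tau,r)=(1,2)$ tends to $1$. For the output with $r=1$, the second column of the error tends to $(-\frac12,1)^T$, whose norm exceeds $1$.

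## 5. Coarse grid power iteration

Fix a scale $\tau_0>0$ and a number of iterations $q_0\ge1$. Theorem 5.1 of [1] concerns C-PWR "without sketching", meaning that the iteration starts from $A_f$ itself. The algorithm forms
$$A_b=(\tau_0A_cA_c^T)^{q_0}A_f$$
and returns (3), where $Q$ is now the orthonormal factor of $A_b$. The bound stated in [1] is
$$\|A_f-\hat A_f\|\lesssim\sigma_{f,k+1}+\big(L(\tau,q)+\rho(\tau)^2\big)^{1/(2q+1)}\tag{7}$$
at $(\tau,q)=(\tau_0,q_0)$, together with its minimum over $\tau$ and $q$, where
$$L(\tau,q)=q\,\tau^{q-1}\|A_c\|^{2q-2}\,\|A_f\|\,\rho(\tau).$$
The sign $\lesssim$ arises in [1] when the terms of order at least two in a binomial expansion are collected into $\rho(\tau)^2$. The following theorem makes their constant explicit.

**Theorem 5.1.** *Let $Q$ have orthonormal columns whose span contains $\operatorname{range}(A_b)$, and define $\hat A_f$ by (3). For every $\tau>0$,*
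$$\|A_f-\hat A_f\|^2\le\sigma_{f,k+1}^2+\rho(\tau).\tag{8}$$
*For every $\tau>0$ and every integer $q\ge1$,*
$$\|A_f-\hat A_f\|\le\sigma_{f,k+1}+\big(L(\tau,q)+\kappa\,\rho(\tau)^2\big)^{1/(2q+1)},\tag{9}$$
*where $\kappa=0$ if $q=1$ or $\rho(\tau)\le\tau\|A_c\|^2$, and $\kappa=\|A_f\|^{2q-3}$ otherwise.*

*Proof.* Given in Section 6.4.

The parameters $\tau$ and $q$ in these bounds need not be those of the run. Hence (9) may be minimized over both, which gives both assertions of [1, Theorem 5.1]. Inequality (8) also improves the dependence on the Gram matrix error from $\rho^{1/(2q+1)}$ to $\rho^{1/2}$.

**Remark 5.1** (The implied constant). By (9), inequality (7) holds with $\le$ whenever $q=1$, or $\|A_f\|\le1$, or $\rho(\tau)\le\tau\|A_c\|^2$.

The last case covers the asymptotic regime of small $\rho$. It also covers the recommendation in [1] that $\tau$ minimize $\rho$, provided the largest minimizer is taken. Indeed, all eigenvalues of $A_fA_f^T-\tau A_cA_c^T$ are at least $-\tau\|A_c\|^2$. On the open subset of $[0,\infty)$ where $\rho(\tau)>\tau\|A_c\|^2$, the function $\rho$ therefore equals $\epsilon$, which is nonincreasing. The largest minimizer cannot lie in that set.

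**Remark 5.2** (Sharpness). For $q\ge2$ and unrestricted $\tau$, the constant in (7) must depend on the data. Let $A_f=\operatorname{diag}(t,1,1)$ with $t\ge1$, and let $A_c$ consist of its last two columns. Take $k=\tau=1$, and let $Q$ be an orthonormal basis of $\operatorname{range}(A_b)$. The error is $t$, whereas the right side of (7) is
$$1+(qt^3+t^4)^{1/(2q+1)}=o(t)\qquad(t\to\infty).$$
For the same data, (8) reads $t^2\le1+t^2$, so the coefficient of $\rho$ in (8) is optimal.

**Remark 5.3** (Scope). The proof shows that $\operatorname{range}(A_b)=\operatorname{range}(A_c)$, so further iterations do not change the subspace. They can change it when the iteration starts from a block with fewer than $\operatorname{rank}A_c$ columns, as in [9, 10]; the need for such a narrower block is noted in [9]. That variant lies outside Theorem 5.1, both here and in [1].

### 5.1. Summary of arguments

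Table 1 lists what the two simplified proofs use.

| Result | Proof in [1] | Proof in Section 6 |
|---|---|---|
| Theorem 4.1 | Splitting of the error; an estimate of the lifting error from [6]; an estimate of the norm of $T_r$ from [6] | One congruence of (2) |
| Theorem 5.1 | Truncation estimate; binomial perturbation lemma; power scheme inequality from [2] | Truncation estimate; (2) on the null space of $A_c^T$ |

*Table 1: Ingredients of the original and the present proofs.*

## 6. Proofs of main theoretical results

Throughout, $\epsilon=\epsilon(\tau)$ and $\rho=\rho(\tau)$.

### 6.1. Proof of Theorem 3.1

The error is $(I-\Pi_{k'})A_cM+(I-\Pi_{k'})E_I$. Since $\|(I-\Pi_{k'})A_c\|=\sigma_{c,k+1}$ and $\|I-\Pi_{k'}\|\le1$, the triangle inequality gives the claim. ∎

### 6.2. Proof of Theorem 3.2

The following standard estimate is used again in Section 6.4.

**Lemma 6.1.** *Let $Q$ have orthonormal columns, and put*
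$$\delta=\|(I-QQ^T)A_f\|=\max\{\|A_f^Tx\|:\ Q^Tx=0,\ \|x\|\le1\}.$$
*Then the matrix (3) satisfies $\|A_f-\hat A_f\|^2\le\sigma_{f,k+1}^2+\delta^2$.*

*Proof.* With $B=Q^TA_f$,
$$A_f-\hat A_f=Q(B-[B]_k)+(I-QQ^T)A_f.$$
The two summands have orthogonal ranges, so the squared norm of the sum is at most $\sigma_{k+1}(B)^2+\delta^2$. Since $\|Bz\|\le\|A_fz\|$ for all $z$, the min–max principle gives $\sigma_{k+1}(B)\le\sigma_{f,k+1}$. ∎

In Theorem 3.2, $(I-QQ^T)A_c=0$. Hence $\delta=\|(I-QQ^T)E_I\|\le\|E_I\|$, and the lemma gives the result. ∎

### 6.3. Proof of Theorem 4.1

Put $R=A_c-\hat A_c$ and $X=I-\hat A_cA_c^+\Pi_r$, so that $A_f-\hat A_f=XA_f$. By (1),
$$Xu_j=u_j\quad(j>r),\qquad Xu_j=Rv_j/\sigma_{c,j}\quad(j\le r).$$
Multiplying (2) by $X$ on the left and by $X^T$ on the right gives
$$
\begin{aligned}
(XA_f)(XA_f)^T
&\preceq\sum_{j>r}(\epsilon+\tau\sigma_{c,j}^2)\,u_ju_j^T+R\Big(\sum_{j\le r}(\tau+\epsilon\sigma_{c,j}^{-2})\,v_jv_j^T\Big)R^T\\
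&\preceq(\epsilon+\tau\sigma_{c,r+1}^2)\,I+(\tau+\epsilon\sigma_{c,r}^{-2})\,RR^T.
\end{aligned}
$$
The second step uses $\epsilon\ge0$, the ordering of the singular values, and the orthonormality of the $u_j$ and of the $v_j$. Taking norms gives (5), and (6) follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$. ∎

### 6.4. Proof of Theorem 5.1

Let $Q^Tx=0$. Then $x^T(A_cA_c^T)^{q_0}A_f=0$. Multiplying on the right by $DA_c^Tx$ and using $A_fD=A_c$ gives
$$0=x^T(A_cA_c^T)^{q_0+1}x=\sum_j\sigma_{c,j}^{2q_0+2}(u_j^Tx)^2.$$
Hence $A_c^Tx=0$, and (2) yields $\|A_f^Tx\|^2\le\rho\|x\|^2$. Thus $\delta^2\le\rho$ in Lemma 6.1, which proves (8).

The lemma also gives $\|A_f-\hat A_f\|\le\sigma_{f,k+1}+\delta$, and clearly $\delta\le\|A_f\|$. If $q=1$ or $\rho\le\tau\|A_c\|^2$, then
$$\delta^{2q+1}\le\|A_f\|\,\rho^q\le L(\tau,q).$$
Otherwise $q\ge2$, and
$$\delta^{2q+1}\le\|A_f\|^{2q-3}\rho^2=\kappa\rho^2.$$
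In both cases (9) follows. ∎

## 7. Conclusions

The bounds of Dunton and Doostan for the single-pass ID and for coarse grid power iteration both follow from the Gram matrix inequality (2). For the ID, the inequality is conjugated by the error operator. For power iteration, it is restricted to the null space of $A_c^T$. The resulting ID bound adds its two terms in quadrature. The resulting power iteration bound is non-asymptotic, independent of the number of iterations, and has an optimal coefficient on the Gram matrix error.

## References

[1] A. M. Dunton, A. Doostan, Deterministic matrix sketches for low-rank compression of high-dimensional simulation data, arXiv:2105.01271 (2021).

[2] N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions, SIAM Review 53 (2011) 217–288.

[3] W. Yu, Y. Gu, J. Li, S. Liu, Y. Li, Single-pass PCA of large high-dimensional data, arXiv:1704.07669 (2017).

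[4] H. Cheng, Z. Gimbutas, P.-G. Martinsson, V. Rokhlin, On the compression of low rank matrices, SIAM Journal on Scientific Computing 26 (2005) 1389–1404.

[5] A. M. Dunton, L. Jofre, G. Iaccarino, A. Doostan, Pass-efficient methods for compression of high-dimensional turbulent flow data, Journal of Computational Physics 423 (2020) 109704.

[6] J. Hampton, H. R. Fairbanks, A. Narayan, A. Doostan, Practical error bounds for a non-intrusive bi-fidelity approach to parametric/stochastic model reduction, Journal of Computational Physics 368 (2018) 315–332.

[7] P. Drineas, R. Kannan, M. W. Mahoney, Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix, SIAM Journal on Computing 36 (2006) 158–183.

[8] P. Drineas, I. C. F. Ipsen, Low-rank matrix approximations do not need a singular value gap, arXiv:1801.00670 (2018).

[9] C. Chang, Y. Yang, Improving sketching algorithms for low-rank matrix approximation via sketch-power iterations, arXiv:2603.26298 (2026).

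[10] S. Chenakkod, M. Dereziński, Accelerating power method with fast sketching for stronger low-rank approximation, arXiv:2605.09755 (2026).

[11] C. Boutsidis, P. Drineas, M. Magdon-Ismail, Near-optimal column-based matrix reconstruction, SIAM Journal on Computing 43 (2014) 687–717.
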